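# Finite-State Monitoring of Dynamic Fairness: The Price of Determinism

Claude

*Autonomous unpublished manuscript*

## Abstract

A runtime monitor for dynamic fairness tracks a population mean that moves with every decision of the monitored system. The monitors of Henzinger, Karimi, Kueffner, and Mallik do so using a known change function and a few registers of unbounded precision. We ask how far their memory can be reduced. We consider a binary feature whose mean stays in $[1/4,3/4]$, a change function with at most $k$ values of size at most $\varepsilon$, and an arbitrary agent that sees each sample before acting. The monitor is a time-invariant finite automaton that must reach root-mean-square error $\varepsilon$ after a warm-up. With random bits, $O(\varepsilon^{-2})$ states suffice. Without them, the worst change function requires $\Theta(k^2\varepsilon^{-2})$ states for $3\le k\le(\varepsilon\log^3(1/\varepsilon))^{-1/2}$, and $\Theta(\varepsilon^{-3})$ states for $k\ge\varepsilon^{-1/2-\gamma}$ with fixed $\gamma>0$. Between these ranges, our bounds differ by a factor $O(\log^3(1/\varepsilon))$. Up to logarithmic factors, the lower bound also holds for monitors that only provide 99% confidence intervals. Thus determinism, which costs a constant factor for a static population, can cost a polynomial factor for a dynamic one.

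## 1 Introduction

Decisions about people change the population on which later decisions are made, so the fairness of a deployed system can drift [4]. Henzinger et al. [1] proposed to follow this drift at runtime. Their monitor knows nothing about the decision policy. It knows only a *change function*, which says how much each observed event shifts the mean feature of a group. Its core is an estimator of the current mean of one group, which uses a clock and two real-valued registers. One attraction of this design is its small footprint. We study how small the footprint can be when precision is counted.

Consider a bank, and a watchdog that tracks the fraction of a group in good financial standing. At each step, the bank samples a person, sees their standing, and acts. There are $k$ kinds of outcome, each with a small known effect on the fraction. A watchdog with finite memory must round these effects. If it rounds at random, the errors average out. If it is deterministic, for instance so that anyone can reproduce its verdicts from the log, then the bank can predict every rounding error and favor those of one sign.

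A deterministic monitor still has a defense, because the samples are random and can serve as its coin flips. For a static population, deterministic estimators need only a constant factor more states than randomized ones [7]. We show that this fails for dynamic populations, and we find by how much.

The table gives the number of states for root-mean-square error $\varepsilon$, in the worst case over change functions with at most $k$ values. We assume a binary feature, a mean that stays in $[1/4,3/4]$, changes of size at most $\varepsilon$, and a time-invariant monitor that is allowed a warm-up.

| Monitor | Number of change values | States |
|---|---|---|
| randomized | any | $O(\varepsilon^{-2})$ |
| deterministic | $3\le k\le(\varepsilon\log^3(1/\varepsilon))^{-1/2}$ | $\Theta(k^2\varepsilon^{-2})$ |
| deterministic | $k\ge\varepsilon^{-1/2-\gamma}$, fixed $\gamma>0$ | $\Theta(\varepsilon^{-3})$ |

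For the remaining values of $k\ge3$, the answer is $\varepsilon^{-2}\min\{k^2,1/\varepsilon\}$ up to a factor $O(\log^3(1/\varepsilon))$.

The factor $k^2$ is the cost of remembering two changes. Our monitor holds the newest change and one older change, and lets the next sample decide which to forget. The lower bound shows that no automaton, however it is organized, does better by more than a constant factor in the range of the second row.

### Related Work

Runtime checking of fairness was proposed by Albarghouthi and Vinitsky [3] and extended to changing populations in [1]. Cano et al. [2] survey the area through coins with evolving biases, and monitor additive dynamics with two real-valued registers. We use the same coin abstraction and count states.

For a coin of fixed bias, Samaniego [5] gave a randomized $S$-state estimator with mean squared error $O(1/S)$. Leighton and Rivest [6] proved this optimal, and conjectured that deterministic machines lose a logarithmic factor. Berg, Ordentlich, and Shayevitz [7] disproved the conjecture by attaining $O(1/S)$ deterministically; see also their survey [8]. Under our assumptions, their rate persists for bounded $k$ and degrades to $S^{-2/3}$ for large $k$.

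The closest results with an adversary concern the prediction of individual sequences. Meron and Feder [9] studied rounded exponential averages, and Dar and Feder [10] proved that regret $S^{-2/3}$ is optimal for deterministic prediction of real-valued sequences. Our warm-up monitors adapt these constructions and that of [5]. An individual sequence supplies no randomness to the machine, whereas our machine receives a fresh random sample at every step. The quadratic law, in both directions, concerns how much this randomness can help. As in white-box streaming [11], our agent knows the monitor's state.

Our monitor simulates a biased coin digit by digit, in the spirit of Knuth and Yao [12]. Our hard instance uses the sets of Bose and Chowla [13], whose expansion follows from a bound of Katz [14], as exploited by Chung [15].

## 2 Problem Setup

### 2.1 The Interaction Model

As in [1, Sec. 3], we treat one group. The mean of its binary feature after $t$ steps is $p_t$, and $p_0$ is unknown. Let $\mathcal D$ be the set of values of the change function. Step $t\ge1$ has two parts.

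1. A sample $X_t\in\{0,1\}$ is drawn. Given the past, it equals $1$ with probability $p_{t-1}$.
2. The agent's action and the environment's reaction determine a change $\Delta_t\in\mathcal D$, and $p_t=p_{t-1}+\Delta_t$.

We attribute the whole choice of $\Delta_t$ to the agent. Its policy may be randomized and may depend on the entire history, including $X_t$.

**Assumption 1.** The set $\mathcal D\subseteq[-\varepsilon,\varepsilon]$ is known and has at most $k$ elements, and $p_t\in[1/4,3/4]$ for all $t$.

We call such processes *admissible*. They satisfy the assumption of [1], with the time index of the mean shifted by one.

### 2.2 The Finite-State Monitoring Problem

A *deterministic monitor* consists of a finite set $Q$ of states, an initial state, a transition function $\tau$, and an output function $\mathrm{out}:Q\to\mathbb R$. Its state evolves as $s_t=\tau(s_{t-1},X_t,\Delta_t)$. A *randomized monitor* may also use fresh randomness in each transition. Neither has an external clock.

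A monitor is *$\varepsilon$-accurate* if there is a warm-up time $T$ such that, for every admissible process,
$$\mathbb E(\mathrm{out}(s_t)-p_t)^2\le\varepsilon^2\qquad\text{for all }t\ge T.$$
It then provides confidence intervals of radius $\varepsilon/\sqrt\delta$ at every level $1-\delta$. In particular, for every admissible process,
$$\mathbb P(|\mathrm{out}(s_t)-p_t|>10\varepsilon)\le1/100\qquad\text{for all }t\ge T.\tag{1}$$

**Problem 1.** Determine the least number $S^*(k,\varepsilon)$ such that every $\mathcal D$ as in Assumption 1 has an $\varepsilon$-accurate deterministic monitor with at most that many states.

Throughout, $\varepsilon$ is below a small absolute constant and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 Finite-State Monitors for the Time-Varying Mean

Let $c_0$ be a sufficiently small constant power of two. Let $\eta$ be the power of two in $(c_0\varepsilon/2,c_0\varepsilon]$, and put $\kappa=\eta^2$ and $L=\lceil20\log(1/\varepsilon)\rceil$. We write $\mathrm{clip}$ for the projection onto $[1/4,3/4]$.

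### 3.1 Warm-Up: Two Ways of Rounding

To remove the clock from the estimator of [1], we replace its gain $1/t$ by the constant $\kappa$:
$$y_t=\mathrm{clip}\big(\mathrm{round}\big(y_{t-1}+\kappa(X_t-y_{t-1})+\Delta_t\big)\big).$$
An error now persists for about $1/\kappa$ steps. With unbiased random rounding, a grid of spacing $\kappa$ suffices, which gives $O(\varepsilon^{-2})$ states. Deterministic rounding errors may all have the same sign, so we use spacing $\kappa\eta$, which gives $O(\varepsilon^{-3})$ states.

### 3.2 The Two-Change Monitor

Suppose the monitor owes two rounding remainders, an old one $u$ and a new one $f$, and the next sample is $1$ with probability $p$. On a $1$, it forgets $f$ and owes $u/p$. On a $0$, it forgets $u$ and owes $f/(1-p)$. The expected debt is still $u+f$.

Two difficulties remain. First, $p$ is unknown, so the monitor uses its own estimate, frozen for the lifetime of a remainder. Second, an old remainder takes more states to describe. We pay for this by coarsening the grid while a remainder ages, which happens rarely.

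For a level $\ell\ge0$, let $g_\ell=c_0\kappa\cdot16^{\lceil\log_2(\ell+1)\rceil}$. Then
$$g_0(\ell+1)^4\le g_\ell\le16g_0(\ell+1)^4,\qquad g_{\ell+1}/g_\ell\in\{1,16\}.$$
Let $\lfloor v\rfloor_\ell$ and $\langle v\rangle$ denote $v$ rounded down to a multiple of $g_\ell$ and of $\eta$, respectively. The state is $(w,r,\ell,a)$: the estimate before the last change, the frozen estimate, the level, and the last change.

**Algorithm 1: TwoChangeMonitor**

`Init`: $(w,r,\ell,a)\gets(1/2,1/2,0,0)$.

`Compute`$(x,d)$, for a sample $x$ and a change $d$:

1. $z\gets\lfloor w\rfloor_\ell$; $\ u\gets w-z$; $\ r'\gets\langle z+a\rangle$.
2. $v\gets z+a+\kappa(1-r')$; $\ z'\gets\lfloor v\rfloor_{\ell+1}$; $\ f\gets v-z'$.
3. If $x=1$: $\ w\gets z'+u/r$; $\ \ell\gets\ell+1$.
4. If $x=0$: $\ w\gets z'+f/(1-r')-\kappa$; $\ r\gets r'$; $\ \ell\gets\lfloor\ell/2\rfloor$.
5. If $\ell=L$: $\ w\gets\lfloor w\rfloor_0$.
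6. If $\ell=L$ or $w\notin[1/4,3/4]$, *reset*: $\ w\gets\mathrm{clip}(w)$; $\ r\gets\langle w\rangle$; $\ \ell\gets0$.
7. $a\gets d$; return $w+a$.

### 3.3 Soundness and Size

We give the main steps here and the proofs in App. A. Let $e_t$ be the output minus $p_t$, and let $\mathcal F_t$ be the history through step $t$.

**Contraction of the error.** One criterion covers all three monitors.

**Lemma 1.** Suppose that, for every admissible process, $|e_t|\le1$ and $|e_{t+1}|\le|(1-\kappa)e_t+\xi_{t+1}|$, where for all $t\ge L$,
$$\mathbb E\xi_{t+1}^2\le\frac{\kappa\varepsilon^2}8,\qquad\mathbb E\big(\mathbb E[\xi_{t+1}\mid\mathcal F_t]^2\big)\le\kappa^2\Big(\frac{\mathbb Ee_{t-L}^2}4+\frac{\varepsilon^2}8\Big).$$
Then the monitor is $\varepsilon$-accurate with warm-up $O(\varepsilon^{-2}\log(1/\varepsilon))$.

For the warm-up monitors, $\xi_{t+1}$ is $\kappa(X_{t+1}-p_t)$ plus the rounding error. It is at most $2\kappa$ in size, and its conditional mean is at most $\kappa\eta$ in size, so Lemma 1 applies.

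**Lemma 2.** Algorithm 1 satisfies the hypotheses of Lemma 1.

**Counting states.** The remainder $u$ is a real number, but it depends on only one past change.

**Lemma 3.** Algorithm 1 has $O(k^2\varepsilon^{-2})$ reachable states.

Together these give the upper bound.

**Theorem 1.** Under Assumption 1, there is an $\varepsilon$-accurate randomized monitor with $O(\varepsilon^{-2})$ states, and
$$S^*(k,\varepsilon)\le C\varepsilon^{-2}\min\{k^2,1/\varepsilon\}.$$
All these monitors have warm-up $O(\varepsilon^{-2}\log(1/\varepsilon))$.

## 4 A Lower Bound for Deterministic Monitors

### 4.1 The Hard Change Function

Let $k\ge3$, and let $q$ be the largest prime not exceeding $\min\{k-1,1/\varepsilon\}$. By Bertrand's postulate, $q\ge\min\{k,1/\varepsilon\}/4$. Put $M=q^3-1$, fix a generator $\theta$ of $\mathbb F_{q^3}^\times$, and let
$$A=\{\log_\theta(\theta+i):i\in\mathbb F_q\}\subseteq\{0,\dots,M-1\}.$$
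Katz [14] proved that if $\mathbb F_{q^m}=\mathbb F_q(\theta)$, then $|\sum_{i\in\mathbb F_q}\chi(\theta+i)|\le(m-1)\sqrt q$ for every nontrivial multiplicative character $\chi$. Hence, for $a$ uniform on $A$,
$$\big|\mathbb E\,e^{2\pi\mathrm ija/M}\big|\le2/\sqrt q\qquad\text{for all integers }j\not\equiv0\pmod M.\tag{2}$$

Let $n=\lfloor c_1/\varepsilon^2\rfloor$ for a sufficiently small constant $c_1$, and let $h=\varepsilon/\sqrt n=\Theta(\varepsilon^2)$. With $\bar a=\mathbb Ea$, define
$$\mathcal D_0=\{h(a-\bar a)/M:a\in A\},\qquad\mathcal D=\mathcal D_0\cup\{0\}.$$
A uniform $d\in\mathcal D_0$ satisfies $|d|\le h$, $\mathbb Ed=0$, and $\mathbb Ed^2\ge ch^2$. For $q\ge17$, the last bound follows from (2), since $1/2\le1-\mathbb E\cos(2\pi d/h)\le2\pi^2\mathbb Ed^2/h^2$. For smaller $q$, it holds because $M$ is bounded and $|A|\ge2$.

### 4.2 The Number of States

Fix a deterministic monitor for $\mathcal D$. The proofs omitted here are in App. B.

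**Every accurate monitor performs precise arithmetic.** The outputs need only be accurate to $\varepsilon$. Nevertheless, we can label the states with real numbers that obey the update rules to within $\varepsilon^3$ on average.

Fix $p\in[1/3,2/3]$ and write $\rho_1=p$, $\rho_0=1-p$. Given a distribution $\pi$ on $Q$, draw $s\sim\pi$, $x\sim\mathrm{Bernoulli}(p)$, and a uniform $d\in\mathcal D_0$ independently. Put $s'=\tau(s,x,d)$. A *labeling* for $\pi$ consists of functions $\varphi(s)$ and $\psi(s,x)$, with values in $[p-100\varepsilon,p+100\varepsilon]$, such that:

- **(P1)** $\mathbb E|\varphi(s')-\psi(s,x)-d|\le C\varepsilon^3$.
- **(P2)** $\mathbb E|\varphi(s)-\rho_0\psi(s,0)-\rho_1\psi(s,1)|\le C\varepsilon^3$ and $\mathbb E|\psi(s,1)-\psi(s,0)|\le C\varepsilon^2$.
- **(P3)** $\mathbb P(\psi(s,x)\in J)\le C\varepsilon$ for every interval $J$ of length $h$.

We call $\pi$ *$\zeta$-stationary* if the laws of $s$ and $s'$ are within $\zeta$ in total variation.

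**Lemma 4.** Suppose the monitor satisfies (1). For every $p\in[1/3,2/3]$, there is a $C\varepsilon^2$-stationary $\pi$ that has a labeling and satisfies $\mathbb P(|\mathrm{out}(s)-p|\le30\varepsilon)\ge1/2$. If the monitor is $\varepsilon$-accurate, then also $\mathbb E|\mathrm{out}(s')-p|\le C\varepsilon$.

**Precise arithmetic needs many labels.** For intuition, suppose a typical interval of length $h$ contains $m$ values of $\psi$. Adding a change produces about $qm$ values of $\varphi$. Each must be an average of two nearby values of $\psi$, and there are only about $m^2$ such averages. So $m\gtrsim q$, and each interval needs about $q^2$ states. We make this rigorous with entropy.

**Lemma 5.** Let $\pi$ be $C/\log(1/\varepsilon)$-stationary and have a labeling. Suppose that $N$ satisfies:

- **(P4)** For every $1\le\Lambda\le\log(1/\varepsilon)$, some set of at most $\Lambda N$ states contains $s'$ with probability at least $1-C/\Lambda$.

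Then $\varepsilon N\ge c\min\{k^2,1/(\varepsilon\log^3(1/\varepsilon))\}$. If $k\ge\varepsilon^{-1/2-\gamma}$ with $0<\gamma\le1/2$, then also $\varepsilon N\ge c\gamma^3/\varepsilon$.

**Choosing the mean.** It remains to pick $p$ where the monitor has few states.

**Theorem 2.** For all $k\ge3$,
$$S^*(k,\varepsilon)\ge c\,\varepsilon^{-2}\min\Big\{k^2,\frac1{\varepsilon\log^3(1/\varepsilon)}\Big\}.$$
If $k\ge\varepsilon^{-1/2-\gamma}$ with $0<\gamma\le1/2$, then $S^*(k,\varepsilon)\ge c\gamma^3\varepsilon^{-3}$.

*Proof.* Apply the Hardy–Littlewood weak-type inequality to the measure with a unit mass at the output of each state. It gives a $p\in[1/3,2/3]$ such that, for every $u>0$, at most $20|Q|u$ states have output within $u$ of $p$. By Lemma 4 and Markov's inequality, (P4) holds with $N=20\varepsilon|Q|$. Now apply Lemma 5. ∎

The problem in [1] asks only for confidence intervals. This weaker requirement saves at most logarithmic factors.

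**Theorem 3.** For $k\ge3$ and the set $\mathcal D$ of Sec. 4.1, every deterministic monitor satisfying (1) has at least $c\,\varepsilon^{-2}\min\{k^2,1/\varepsilon\}/\log^8(1/\varepsilon)$ states.

## 5 Conclusion and Future Work

Under Assumption 1, the core estimator of [1] can be replaced by a deterministic automaton with $O(\varepsilon^{-2}\min\{k^2,1/\varepsilon\})$ states. For $k\ge3$, this is optimal in the worst case, except for a factor of at most $O(\log^3(1/\varepsilon))$ near $k=\varepsilon^{-1/2}$.

Besides that gap, three questions remain open. Our quadratic upper bound uses the smallness of the changes, and we do not know whether large changes cost more. Features with more than two values supply more randomness per step, which may lower the exponent of $k$. Finally, our hard change function has little additive structure, and it would be useful to determine the optimal size for each given change function.

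## References

1. T. A. Henzinger, M. Karimi, K. Kueffner, K. Mallik. Runtime monitoring of dynamic fairness properties. *FAccT*, 2023.
2. F. Cano, T. A. Henzinger, K. Kueffner. Algorithmic fairness: A runtime perspective. arXiv:2507.20711, 2025.
3. A. Albarghouthi, S. Vinitsky. Fairness-aware programming. *FAT\**, 2019.
4. L. T. Liu, S. Dean, E. Rolf, M. Simchowitz, M. Hardt. Delayed impact of fair machine learning. *ICML*, 2018.
5. F. J. Samaniego. Estimating a binomial parameter with finite memory. *IEEE Trans. Inf. Theory*, 1973.
6. F. T. Leighton, R. L. Rivest. Estimating a probability using finite memory. *IEEE Trans. Inf. Theory*, 1986.
7. T. Berg, O. Ordentlich, O. Shayevitz. Deterministic finite-memory bias estimation. *COLT*, 2021. arXiv:2206.09390.
8. T. Berg, O. Ordentlich, O. Shayevitz. Statistical inference with limited memory: A survey. arXiv:2312.15225.
9. E. Meron, M. Feder. Finite-memory universal prediction of individual sequences. *IEEE Trans. Inf. Theory*, 2004.
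10. R. Dar, M. Feder. Finite-memory prediction as well as the empirical mean. *IEEE Trans. Inf. Theory*, 2014.
11. M. Ajtai et al. The white-box adversarial data stream model. *PODS*, 2022.
12. D. E. Knuth, A. C. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity*, 1976.
13. R. C. Bose, S. Chowla. Theorems in the additive theory of numbers. *Comment. Math. Helv.*, 1962.
14. N. M. Katz. An estimate for character sums. *J. Amer. Math. Soc.*, 1989.
15. F. R. K. Chung. Diameters and eigenvalues. *J. Amer. Math. Soc.*, 1989.

## A Proofs for Section 3

**Proof of Lemma 1.** Let $m_t=\mathbb Ee_t^2$ and $b_t=\mathbb E[\xi_{t+1}\mid\mathcal F_t]$. Expand the square and use $2|e_tb_t|\le\kappa e_t^2+b_t^2/\kappa$. For $t\ge L$, this gives
$$m_{t+1}\le(1-3\kappa/4)m_t+(\kappa/4)m_{t-L}+\kappa\varepsilon^2/4.$$
Since $(1-\kappa/4)^{-L}\le2$, induction yields $m_t\le\varepsilon^2/2+(1-\kappa/4)^{t-L}$. ∎

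**Basic facts about Algorithm 1.** Between steps, $w\in[1/4,3/4]$ and $\ell<L$. For small $\varepsilon$, we have $g_L\le\eta$ and $r,r'\in[1/5,4/5]$. Let $y=w+a$ be the output before a step, and let $\tilde w$ be the value assigned in line 3 or 4. Then
$$z'+f+u=y+\kappa(1-r'),\qquad|y-r'|\le2\eta,\qquad|\tilde w-y|\le C(\kappa+g_\ell).\tag{3}$$
In particular, each step moves $w$ by at most $2\varepsilon$.

Call the initialization, a reset, or a step with $x=0$ a *renewal*. Just after a renewal, $|r-w|\le4\varepsilon$. At level $\ell$, at most $\ell$ steps have passed since the last renewal, so
$$|r-w|\le(2\ell+4)\varepsilon.\tag{4}$$

**Proof of Lemma 2.** In this proof, $C$ does not depend on $c_0$.

Let $\ell_t$ be the level after step $t$, and put $V_t=(9/8)^{\ell_t}$. Since $p_t\le3/4$,
$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le\tfrac{27}{32}V_t+\sqrt{V_t}\le\tfrac78V_t+8.$$
Hence $\mathbb E[V_t\mid\mathcal F_{t-L}]\le65$ for $t\ge L$. It follows that
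$$\mathbb E[(\ell_t+1)^{10}\mid\mathcal F_{t-L}]\le C,\qquad\mathbb P(\ell_t=L-1)\le\varepsilon^2.\tag{5}$$

Consider step $t+1$, and write $p=p_t$. Let $\zeta$ be the change to $w$ in line 5, so $|\zeta|\le g_0\mathbf 1\{\ell_t=L-1\}$. The new error is the new $w$ minus $p$, and clipping cannot increase its size. Thus the recursion of Lemma 1 holds with
$$\xi_{t+1}=\tilde w+\zeta-y+\kappa e_t.$$
By (3), $|\xi_{t+1}|\le C\kappa(\ell_t+1)^4$. This gives $\mathbb E\xi_{t+1}^2\le C\kappa^2\le\kappa\varepsilon^2/8$. Summing over $L$ steps, it also gives $|e_t|\le|e_{t-L}|+\varepsilon$.

The identity in (3) yields
$$b_t=\kappa(y-r')+u\,\frac{p-r}r+f\,\frac{r'-p}{1-r'}+\mathbb E[\zeta\mid\mathcal F_t].$$
By (3) and (4),
$$|b_t|\le2\kappa\eta+Cg_0(\ell_t+1)^5(|e_{t-L}|+\varepsilon)+g_0\mathbf 1\{\ell_t=L-1\}.$$
Squaring and applying (5) gives $\mathbb Eb_t^2\le Cc_0^2\kappa^2(\mathbb Ee_{t-L}^2+\varepsilon^2)$. This suffices when $c_0$ is small. ∎

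**Proof of Lemma 3.** Fix $\ell$, and write $w=z+u$ as in line 1. There are at most $2/g_\ell$ choices for $z$ and $k+1$ for $a$. Given $z$, (4) leaves $O(\ell+1)$ choices for $r$.

If the last renewal was a reset or the initialization, then $u=0$. Otherwise, it was a step with $x=0$ from a level $\ell_0\le2\ell+1$. The value of $f$ in that step is determined by $\ell_0$, by $r$, by the change stored at that time, and by the residue modulo $g_{\ell_0+1}$ of the value of $z$ at that time. This residue has at most 16 possible values.

That step produces the remainder $(f/(1-r)-\kappa)\bmod g_{\lfloor\ell_0/2\rfloor}$. Each later step divides the remainder by $r$ and reduces it modulo the next grid spacing. So, given $\ell$ and $r$, there are $O(k(\ell+1))$ choices for $u$. The number of states is therefore at most
$$\sum_{\ell\ge0}\frac{Ck^2(\ell+1)^2}{g_0(\ell+1)^4}=O(k^2\varepsilon^{-2}).\qquad∎$$

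## B Proofs for Section 4

### B.1 Proof of Lemma 4

Put $b=10\varepsilon$, $I_1=[p-11b,p+11b]$, and $I_2=[p-10b,p+10b]$.

**Step 1: The agent's best attack.** Consider a game that starts from a state $s_0=s$ and a real number $v_0=v$. The samples are i.i.d. $\mathrm{Bernoulli}(p)$; we call this the *reference law*. After each sample, the agent picks a change from $\mathcal D$, which is fed to the monitor and added to $v$. The game ends at an independent time $H$, hidden from the agent, with $\mathbb P(H\ge t)=(1-1/n)^t$ for $t\ge0$.

For $j=1,2$, let $U_j(s,v)$ be the supremum over policies of the probability that
$$v_0,\dots,v_H\in I_j\quad\text{and}\quad|\mathrm{out}(s_H)-v_H|>jb.$$
This is a discounted control problem with finitely many actions. So $U_j$ is measurable, an optimal policy exists, and for $v\in I_j$,
$$U_j(s,v)=\tfrac1n\mathbf 1\{|\mathrm{out}(s)-v|>jb\}+\big(1-\tfrac1n\big)\sum_x\rho_x\max_{d\in\mathcal D}U_j(\tau(s,x,d),v+d).\tag{6}$$

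Let $s_*$ be the state after $T$ steps with initial mean $p$ and all changes zero. We claim that
$$\mathbb EU_1(s_*,p)\le1/50.\tag{7}$$
In the true process, continue after time $T$ with the optimal policy, and switch to zero changes once the mean leaves $I_1$. This process is admissible, and its mean stays within $12b$ of $p$. By (1), the monitor errs by more than $b$ at time $T+H$ with probability at most $1/100$. The relative entropy between the true and reference laws up to that time is at most $Cnb^2$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/100$. This proves (7).

**Step 2: A bump for each state.** Define
$$B_s(v)=\big(\tfrac12-U_2(s,v)\big)_+\mathbf 1\{v\in I_2\},\qquad B_{s,x}(v)=\min_{d\in\mathcal D}B_{\tau(s,x,d)}(v+d).$$
Both vanish outside $I_2$, since $0\in\mathcal D$. Let $m(s)$ and $m(s,x)$ be their integrals. Let $\varphi(s)$ and $\psi(s,x)$ be their centers of mass, taken to be $p$ when the mass is zero.

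If $B_s(v)>0$, then under zero changes the final output is within $2b$ of $v$ with probability greater than $1/2$. The law of this output does not depend on $v$. Hence $\{B_s>0\}$ has diameter at most $4b$, and $m(s)\le2b$.

Call a pair $(s,v)$ *good* if $U_1(s,v)\le1/4$ and $|v-p|\le b$. Call a state good if it belongs to a good pair. Using the same changes in both games shows that $U_2(s,v')\le U_1(s,v)$ whenever $|v'-v|\le b$. So a good state has $m(s)\ge b/2$, and its bump vanishes outside $[p-5b,p+5b]$. For good $s$, equation (6) therefore gives
$$B_s\le\rho_0B_{s,0}+\rho_1B_{s,1}+\tfrac1n\mathbf 1_{I_2}.\tag{8}$$

**Step 3: The distribution $\pi$.** Start from $(s_0,v_0)=(s_*,p)$. Use reference samples and independent uniform changes from $\mathcal D_0$. Let $\sigma$ be the first time the pair is not good, capped at $n$.

By (6), $(1-1/n)^tU_1(s_t,v_t)$, stopped at $\sigma$, is a nonnegative supermartingale. Since $(1-1/n)^n\ge1/4$, (7) shows that $U_1$ exceeds $1/4$ by time $\sigma$ with probability at most $16/50$. By Kolmogorov's inequality, $|v_t-p|$ exceeds $b$ by time $n$ with probability at most $nh^2/b^2=1/100$. Thus $\mathbb E\sigma\ge n/2$. Set
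$$\pi(s)=\frac1{\mathbb E\sigma}\sum_{t\ge0}\mathbb P(t<\sigma,\ s_t=s).$$
From now on, $s,x,d,s'$ are distributed as in Sec. 4.2. Telescoping shows that, for every $F:Q\to\mathbb R$,
$$|\mathbb EF(s')-\mathbb EF(s)|\le\tfrac2n(\max F-\min F).\tag{9}$$
So $\pi$ is $(2/n)$-stationary. The state $s$ is always good, and $s'$ is good except with probability at most $2/n$.

**Step 4: Bumps are nearly translated and averaged.** Put
$$\alpha=\|B_{s'}(\cdot+d)-B_{s,x}\|_1,\qquad\beta=\|\rho_0B_{s,0}+\rho_1B_{s,1}-B_s\|_1.$$
By the definition of $B_{s,x}$, we have $\alpha=m(s')-m(s,x)$. By (8), $\beta\le\sum_x\rho_xm(s,x)-m(s)+40b/n$. Adding these and applying (9) gives
$$\mathbb E(\alpha+\beta)\le44b/n\le C\varepsilon^3.\tag{10}$$

**Step 5: Property (P1).** We have
$$m(s')\big(\varphi(s')-d-\psi(s,x)\big)=\int\big(B_{s'}(v+d)-B_{s,x}(v)\big)\big(v-\psi(s,x)\big)\,dv.$$
The right side is at most $21b\alpha$ in size. So the error in (P1) is at most $42\alpha$ when $s'$ is good, and it is always at most $21b$. Now (10) gives (P1).

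**Step 6: Property (P2).** Let $\mu=m(s,x)-m(s)$, $\delta=\psi(s,x)-\varphi(s)$, and $\Gamma=\mathbb E\big|\mathbb E[\delta\mid s]\big|$. Since $m(s,x)\le m(s')$ and $|\mathbb E[\mu\mid s]|\le\beta$,
$$\mathbb E\mu^2\le\mathbb Em(s')^2-\mathbb Em(s)^2+4b\,\mathbb E\beta\le C\varepsilon^4.$$
Integrating $\rho_0B_{s,0}+\rho_1B_{s,1}-B_s$ against $v-\varphi(s)$ gives
$$\big|m(s)\mathbb E[\delta\mid s]+\mathbb E[\mu\delta\mid s]\big|\le20b\beta.$$
As $m(s)\ge b/2$, the Cauchy–Schwarz inequality yields
$$\Gamma\le C\varepsilon^3+C\varepsilon\sqrt{\mathbb E\delta^2}.\tag{11}$$
Next, $d$ has mean zero and is independent of $(s,x)$. Together with (P1) and (9), this gives
$$\mathbb E(\psi(s,x)-p)^2\le\mathbb E(\psi(s,x)+d-p)^2\le\mathbb E(\varphi(s)-p)^2+C\varepsilon^4.$$
Expanding $\psi(s,x)=\varphi(s)+\delta$, we obtain $\mathbb E\delta^2\le C\varepsilon^4+C\varepsilon\Gamma$. With (11), this forces $\mathbb E\delta^2\le C\varepsilon^4$ and $\Gamma\le C\varepsilon^3$. Since $\rho_0,\rho_1\ge1/3$, (P2) follows.

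**Step 7: Property (P3).** We use a discrete form of Tanaka's local-time argument. Let $y_0$ be the center of $J$, and put $F(y)=\sqrt{h^2+(y-y_0)^2}$. This function is convex and 1-Lipschitz, and $F''\ge c/h$ within $2h$ of $y_0$. Since $\mathbb Ed=0$ and $\mathbb Ed^2\ge ch^2$,
$$ch\,\mathbb P(\psi(s,x)\in J)\le\mathbb EF(\psi(s,x)+d)-\mathbb EF(\psi(s,x)).$$
By (P1) and (9), the first expectation is at most $\mathbb EF(\varphi(s))+C\varepsilon^3$. By Jensen's inequality, the second is at least $\mathbb EF(\varphi(s))-\Gamma$. Dividing by $h$ proves (P3).

**Step 8: The outputs.** Consider the true process that, after the warm-up, follows the policy of Step 3 until $\sigma$ and then uses zero changes. Its mean stays within $2b$ of $p$. As in Step 1, its next $n$ steps are within $1/100$ of the reference law in total variation. Hence, under the reference law,
$$\mathbb P(t<\sigma,\ |\mathrm{out}(s_t)-p|>3b)\le1/50.$$
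Summing over $t<n$ and dividing by $\mathbb E\sigma$ gives the first claim about outputs.

The likelihood ratio of the reference law to the true law over these steps has second moment at most $(1+Cb^2)^n\le C$ under the true law. For an $\varepsilon$-accurate monitor, Cauchy–Schwarz then gives
$$\mathbb E\big[|\mathrm{out}(s_{t+1})-p|\,\mathbf 1\{t<\sigma\}\big]\le C(\varepsilon+2b)$$
under the reference law. Averaging in the same way gives the second claim. ∎

### B.2 An Expansion Inequality

From here on, $H$ denotes Shannon entropy.

**Lemma 6.** Let $Z$ be a random element of $\mathbb Z_M$, and let $a$ be uniform on $A$ and independent of $Z$. For every $E\subseteq\mathbb Z_M$ with $|E|\le M/4$,
$$H(Z+a)\ge H(Z)+\big(1-2\,\mathbb P(Z+a\notin E)\big)\log q-2\log7.$$

*Proof.* Norms and densities refer to the uniform probability measure on $\mathbb Z_M$. Let $(\mathcal Tf)(z)=\mathbb Ef(z+a)$. By (2), $\mathcal T$ has $L^2$ norm at most $\lambda=2/\sqrt q$ on functions of mean zero.

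Let $G=\{\mathcal T\mathbf 1_E\ge1/2\}$. Then $\mathbb P(Z\notin G)\le2\,\mathbb P(Z+a\notin E)$. On $G$, the function $\mathcal T\mathbf 1_E$ exceeds its mean by at least $1/4$. Chebyshev's inequality gives $|G|/M\le4\lambda^2$.

Let $f$ and $f'$ be the densities of $Z$ and $Z+a$, and put $W=\sqrt{f'(Z+a)/f(Z)}$. Then $\mathbb EW=\langle\sqrt f,\mathcal T\sqrt{f'}\rangle\le1$. Separating $\sqrt{f'}$ into its mean and the rest gives
$$\mathbb E[W\mathbf 1_G(Z)]=\langle\sqrt f\,\mathbf 1_G,\mathcal T\sqrt{f'}\rangle\le\sqrt{|G|/M}+\lambda\le6/\sqrt q.$$
Thus $\mathbb E[Wq^{\mathbf 1_G(Z)/2}]\le7$. By Jensen's inequality,
$$2\,\mathbb E\log W+\mathbb P(Z\in G)\log q\le2\log7.$$
Finally, $2\,\mathbb E\log W=H(Z)-H(Z+a)$. ∎

### B.3 Proof of Lemma 5

Put $R=\min\{q^3,1/\varepsilon\}$ and $\vartheta=\varepsilon N/R$. We first show that
$$\vartheta\le1\quad\Longrightarrow\quad\varepsilon N\ge c\,q^{\,2-C\vartheta^{1/3}}.\tag{12}$$

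Let $r=\lceil M\varepsilon\rceil$ and $\omega=hr/M$. Then $M/r=\Theta(R)$ and $c\varepsilon^3\le\omega\le h$. For a real random variable $Y$, write $H_*(Y)=H(\lfloor Y/\omega\rfloor)$. At this resolution, the labels take at most $C\varepsilon^{-2}$ values. We repeatedly use the fact that an integer random variable with bounded first absolute moment has bounded entropy.

Let $Y=\varphi(s)$. For each fixed $x\in\{0,1\}$, let $Z_x=\psi(s,x)$ and $Y_x=\varphi(\tau(s,x,d))$. Since $\rho_x\ge1/3$, properties (P1), (P3), and (P4) hold for each fixed $x$.

**Step 1: Few states imply low entropy.** Apply (P4) with $\Lambda=2^j\le\log(1/\varepsilon)$. Let $J$ be the first $j\ge0$ whose set contains $\tau(s,x,d)$, or $\infty$ if there is none. Then $\mathbb P(J=j)\le C2^{-j}$ and $\mathbb P(J=\infty)\le C/\log(1/\varepsilon)$. Also, (P4) forces $N\ge c$. Conditioning on $J$ gives
$$H_*(Y_x)\le\log N+C.\tag{13}$$

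**Step 2: Stationarity preserves entropy.** The variables $Y$ and $\varphi(s')$ can be coupled to differ with probability at most $C/\log(1/\varepsilon)$. Fano's inequality and the concavity of entropy give
$$H_*(Y)\ge\rho_0H_*(Y_0)+\rho_1H_*(Y_1)-C.\tag{14}$$

**Step 3: Two nearby labels determine their predecessor.** By (P2), $H_*(Y)\le H(\lfloor Z_0/\omega\rfloor,\lfloor Z_1/\omega\rfloor)+C$. Let $i_x=\lfloor(\omega/h)\lfloor Z_x/\omega\rfloor\rfloor$. By (P3), $H(i_0)\ge\log(1/\varepsilon)-C$. By (P2), $\mathbb E|i_0-i_1|\le C$, so $H(i_0\mid i_1)\le C$. The two quantized labels therefore have mutual information at least $\log(1/\varepsilon)-C$, and
$$H_*(Y)\le H_*(Z_0)+H_*(Z_1)-\log(1/\varepsilon)+C.\tag{15}$$

**Step 4: A change adds entropy.** We show that
$$H_*(Y_x)\ge H_*(Z_x)+(1-C\vartheta^{1/3})\log q-C.\tag{16}$$
Write $d=h(a-\bar a)/M$. Let $U$ be independent and uniform on $\{0,\dots,r-1\}$, and set
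$$\tilde Z=r\lfloor Z_x/\omega\rfloor+U,\qquad\tilde Y=\tilde Z+a.$$
Then $H(\tilde Z)=H_*(Z_x)+\log r$ and $|\tilde Z-MZ_x/h|\le r$. By (P1),
$$\mathbb E|\tilde Y-\bar a-MY_x/h|\le Cr.\tag{17}$$
Hence $H(\tilde Y)\le H_*(Y_x)+\log r+C$. It remains to compare $H(\tilde Y)$ with $H(\tilde Z)$.

Take $\Lambda=\min\{\vartheta^{-1/3},\log(1/\varepsilon)\}$ in (P4). Let $E$ consist of the integers within $\Lambda r$ of $\bar a+M\varphi(s'')/h$ for some state $s''$ in the resulting set. Then $|E|\le3\Lambda^2Nr$. By (P4) and (17), $\mathbb P(\tilde Y\notin E)\le C/\Lambda$.

Let $i=\lfloor\tilde Z/M\rfloor$, so that $\tilde Y\in[iM,(i+2)M)$. Call a value of $i$ *crowded* if this interval contains more than $M/4$ points of $E$. At most $8|E|/M$ values are crowded, and each has probability at most $C\varepsilon$ by (P3). So
$$\mathbb P(i\text{ is crowded})\le C\Lambda^2\vartheta\le C\vartheta^{1/3}.$$

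Condition on $i$ and reduce modulo $M$. This loses no information about $\tilde Z$, and $a$ remains independent and uniform. If $i$ is not crowded, apply Lemma 6 to the residues of $E\cap[iM,(i+2)M)$. If $i$ is crowded, use the fact that adding an independent variable cannot decrease entropy. Since $\tilde Y$ determines $i$ up to two choices,
$$\begin{aligned}H(\tilde Y)&\ge H(i)+H(\tilde Y\bmod M\mid i)-\log2\\&\ge H(\tilde Z)+\big(1-C\vartheta^{1/3}-C/\Lambda\big)\log q-C.\end{aligned}$$
As $\log q\le\log(1/\varepsilon)$, this proves (16).

**Step 5: Combining the inequalities.** From (14), (15), and (16),
$$\rho_1H_*(Y_0)+\rho_0H_*(Y_1)\ge\log(1/\varepsilon)+2(1-C\vartheta^{1/3})\log q-C.$$
Together with (13), this proves (12).

If $\vartheta\le(\log2q)^{-3}$, then (12) gives $\varepsilon N\ge cq^2$. Otherwise,
$$\varepsilon N\ge\frac R{\log^3(2q)}\ge c\min\Big\{q^2,\frac1{\varepsilon\log^3(1/\varepsilon)}\Big\}.$$
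Since $q\ge\min\{k,1/\varepsilon\}/4$, the first claim follows.

For the second claim, $q\ge\varepsilon^{-1/2-\gamma}/4$ and $R=1/\varepsilon$. We may assume $C\ge1$ in (12). If $C\vartheta^{1/3}\le\gamma$, then $\varepsilon N\ge cq^{2-\gamma}\ge c/\varepsilon$. Otherwise, $\varepsilon N=\vartheta R\ge c\gamma^3/\varepsilon$. ∎

### B.4 Proof of Theorem 3

Under (1) alone, the monitor may spend a constant fraction of its time in states with very wrong outputs. We use a recurrence argument to restrict attention to states that can soon return to a correct output.

Put $L=\lceil\log(1/\varepsilon)\rceil$, and let $K_p$ be the Markov kernel that takes $s$ to $s'$. Define
$$Q_p=\{s:|\mathrm{out}(s)-p|\le30\varepsilon\},\qquad Q_p^+=\Big\{s:\sum_{t=0}^{L^2}K_p^t(s,Q_p)\ge1/L\Big\}.$$
Grouping sample strings by their number of ones shows that $\sum_{\vec x\in\{0,1\}^t}\sup_p\mathbb P_p(\vec x)\le t+1$. Hence $\int_0^1K_p^t(s,Q_p)\,dp\le60\varepsilon(t+1)$ for every $s$. Summing over $s$ and $t$, we find a $p\in[1/3,2/3]$ with
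$$|Q_p^+|\le C\varepsilon|Q|L^5.$$

Take $\pi$ from Lemma 4 for this $p$, and run the chain $K_p$ from $s_0\sim\pi$. The law of $s_t$ is within $Ct\varepsilon^2$ of $\pi$ in total variation. Fix $1\le j\le L$, and let $G_i$ be the event that $s_i\in Q_p$ and that $s_t\notin Q_p$ for all $i+j\le t\le i+j+L^2$.

The events $G_0,G_L,\dots,G_{(L-1)L}$ are disjoint, and their probabilities differ by at most $CL^2\varepsilon^2$. So $\mathbb P(G_0)\le2/L$. From a state outside $Q_p^+$, the chain visits $Q_p$ within $L^2$ steps with probability less than $1/L$. Therefore
$$\mathbb P(s_0\in Q_p,\ s_j\notin Q_p^+)\le3/L.\tag{18}$$

Let $\pi'$ be the law of $s_J$ given $s_0\in Q_p$, where $J$ is independent and uniform on $\{0,\dots,L-1\}$. It is $(1/L)$-stationary. Since $\pi(Q_p)\ge1/2$, (18) shows that $\pi'K_p$ has mass at most $6/L$ outside $Q_p^+$. Moreover, $\pi'$ exceeds $2\pi$ by a total mass of at most $CL\varepsilon^2$.

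Normalize $\min\{\pi',2\pi\}$ to a distribution $\pi''$. It is within $CL\varepsilon^2$ of $\pi'$, so it is $(C/L)$-stationary and satisfies (P4) with $N=C\varepsilon|Q|L^5$. Since $\pi''\le3\pi$, the labeling for $\pi$ is also a labeling for $\pi''$, with larger constants. Lemma 5 gives
$$\varepsilon^2|Q|L^5\ge c\min\{k^2,1/(\varepsilon L^3)\},$$
which proves the theorem. ∎
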